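\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Generalized Linear Statistics of strongly mixing data with kernels of growing dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A generalized linear ($GL$-) statistic is a linear combination of quantiles of the values that a kernel takes on all subsamples of size $m$. For strongly mixing data its asymptotic normality is known when $m$ is fixed. We prove it, for Lipschitz kernels, along every sequence $m=o(n)$. The data need only satisfy the classical condition for the sample mean: a finite moment of order $\rho>2$ and mixing coefficients $O(k^{-\delta})$ with $\delta>\rho/(\rho-2)$. Neither the range of $m$ nor the range of $\delta$ can be enlarged. For fixed $m$ and trimmed weights, a first moment and summable mixing coefficients suffice.

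\noindent
As an application we show that, under strong mixing, a generalized median estimator of the Pareto tail index is asymptotically equivalent to the maximum likelihood estimator when $m\to\infty$ and $m=o(n)$.

\noindent
MSC 62G30, MSC 60G10, MSC 60F05
\end{abstract}

\section{Introduction}

\citet{Serf} introduced generalized linear statistics ($GL$-statistics) as a common framework for $U$-statistics, $L$-statistics and $U$-quantiles, and proved their asymptotic normality for independent data. Under short range dependence, bivariate kernels were treated by \citet{Wen11,Wen12}. The starting point of this paper is Theorem 2.2 of \citet{FFW}, a central limit theorem for Lipschitz kernels of any fixed dimension $m$ and strong mixing coefficients of order $k^{-8}$. \citet{Fis} obtained its analogue for near epoch dependent data. For $U$-statistics of fixed dimension under mixing see also \citet{DW} and \citet{Gir}.

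The dimension $m$ is often a tuning parameter which trades robustness for efficiency, so it is natural to let it grow with the sample size $n$. For independent data this has been studied by \citet{Frees}, \citet{PCM} and \citet{BJ}, among others. Closest to our problem are \citet{DR}, who consider medians of kernel values, and \citet{Min}, who treats the median of subsample means up to $m=o(n)$. The basic tool in that theory is the orthogonality of the Hoeffding decomposition, which is lost under dependence. The usual substitute is a coupling which makes most subsamples look independent. But once $m/\sqrt n\to\infty$, almost every subsample contains observations that are neighbours in time. We know of no earlier limit theorem for $GL$-statistics or $U$-quantiles of growing dimension under strong mixing. Here we prove one in the whole range $m=o(n)$.

\medskip
We first fix the notation. Let $(X_i)_{i\in\mathbb N}$ be a strictly stationary real sequence with marginal distribution $F$, and let $Y_1,Y_2,\ldots$ be independent with distribution $F$. A distribution and its distribution function are denoted by the same letter, and $F_n$ is the empirical distribution of $X_1,\ldots,X_n$. For each $n$ we are given an integer $1\le m\le n$ and a kernel, that is, a symmetric measurable function $h:\R^m\to\R$. Both may depend on $n$, and so may all quantities derived from them. Put $X_I=(X_i)_{i\in I}$ and
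\[
H_n(t)=\binom nm^{-1}\sum_{I\subset\{1,\ldots,n\},\,|I|=m}1_{[h(X_I)\le t]},\qquad H_F(t)=\PP(h(Y_1,\ldots,Y_m)\le t).
\]
Generalized inverses are defined by $H^{-1}(p)=\inf\{t:H(t)\ge p\}$. We write $\xi_p=H_F^{-1}(p)$ and $\hat\xi_p=H_n^{-1}(p)$.

\begin{definition}
Let $J:[0,1]\to\R$ be bounded and measurable, $a_1,\ldots,a_d\in\R$ and $p_1,\ldots,p_d\in(0,1)$, none of them depending on $n$. Put
\[
T(H)=\int_0^1H^{-1}(u)J(u)\,du+\sum_{i=1}^da_iH^{-1}(p_i).
\]
Then $T(H_n)$ is called a $GL$-statistic. It estimates $T(H_F)$.
\end{definition}

We think of $h$ as an estimator computed from $m$ observations. This suggests the following normalization.

\begin{definition}\label{def:reg}
The kernels are called regular if there are constants $L,M>0$, numbers $\mu_n$ and a distribution function $G$ such that
\begin{itemize}
\item[(K1)] $|h(x)-h(y)|\le\frac Lm\sum_{i=1}^m|x_i-y_i|$ for all $x,y\in\R^m$,
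\item[(K2)] $H_F$ has a density $h_F\le M\sqrt m$,
\item[(K3)] $\sqrt m\,(h(Y_1,\ldots,Y_m)-\mu_n)$ converges in distribution to $G$.
\end{itemize}
A level $p\in(0,1)$ is called regular if $\liminf_n h_F(\xi_p)/\sqrt m>0$ and
\[
H_F(\xi_p+v_n)=p+(1+o(1))\,v_nh_F(\xi_p)\qquad\text{whenever }v_n=o(m^{-1/2}).
\]
\end{definition}

These conditions involve only $h$ and the marginal distribution $F$.

\begin{example}\label{ex:fixed}
A Lipschitz kernel which does not depend on $n$ is regular as soon as $h_F$ is bounded. We then take $\mu_n=0$, so that $G$ is a rescaled version of $H_F$. A level $p$ is regular if $H_F$ has derivative $h_F(\xi_p)>0$ at $\xi_p$.
\end{example}

\begin{example}\label{ex:HL}
The generalized Hodges--Lehmann estimator is $\hat\xi_{1/2}$ for the kernel $h(x)=\frac1m\sum_ix_i$. Let $F$ have a bounded density and finite variance, and let $m\to\infty$. By the local limit theorem \citep[Section XV.5]{Fel} the density of $\sqrt m(h(Y_1,\ldots,Y_m)-\E Y_1)$ converges uniformly to a normal density. Hence the kernels and all levels are regular.
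\end{example}

\begin{example}
Condition (K1) holds, with $L$ not depending on $m$, for trimmed means, for Gini's mean difference and for the mean absolute deviation from the mean or the median. It is preserved when a fixed Lipschitz function is applied to finitely many such kernels.
\end{example}

\begin{definition}
The strong mixing coefficient $\alpha(k)$ is the supremum of $|\PP(E\cap E')-\PP(E)\PP(E')|$ over all $j$, all $E\in\sigma(X_i:i\le j)$ and all $E'\in\sigma(X_i:i\ge j+k)$.
\end{definition}

Section \ref{sec:main} contains the limit theorems and Section \ref{sec:app} an application to the Pareto distribution. The tools are developed in Section \ref{sec:prel}, and the results of Section \ref{sec:main} are proved in Section \ref{sec:proofs}.

\section{Main Results}\label{sec:main}

We consider two settings. The first is the main subject of the paper. The second shows how much less is needed when the kernel is fixed.
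\begin{itemize}
\item[(I)] $m=o(n)$, $\E|X_1|^\rho<\infty$ for some $\rho>2$, and $\alpha(k)=O(k^{-\delta})$ for some $\delta>\frac{\rho}{\rho-2}$.
\item[(II)] $m$ and $h$ do not depend on $n$, $\E|X_1|<\infty$, and $\sum_k\alpha(k)<\infty$.
\end{itemize}

We begin with the Bahadur representation of the $U$-quantiles.

\begin{theorem}\label{thm:bah}
Assume (I) or (II), and let the kernels and the level $p$ be regular. Then
\[
\hat\xi_p=\xi_p+\frac{p-H_n(\xi_p)}{h_F(\xi_p)}+o_p\Bigl(\frac1{\sqrt n}\Bigr).
\]
\end{theorem}

For the central limit theorem we put
\begin{align*}
g(x,t)&=\PP(h(x,Y_2,\ldots,Y_m)\le t)-H_F(t),\\
\Phi_n(x)&=-m\int_\R g(x,t)J(H_F(t))\,dt-m\sum_{i=1}^da_i\frac{g(x,\xi_{p_i})}{h_F(\xi_{p_i})},\\
\sigma_n^2&=\var\Phi_n(X_1)+2\sum_{k=1}^\infty\cov\bigl(\Phi_n(X_1),\Phi_n(X_{k+1})\bigr).
\end{align*}

\begin{theorem}\label{thm:main}
Let the kernels and the levels $p_1,\ldots,p_d$ be regular, and let $J$ be continuous at $G(z)$ for Lebesgue-almost every $z$ with $0<G(z)<1$. Assume either that (I) holds, or that (II) holds and $J$ vanishes near $0$ and $1$. Then
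\[
\sqrt n\,\bigl(T(H_n)-T(H_F)\bigr)=\frac1{\sqrt n}\sum_{i=1}^n\Phi_n(X_i)+o_p(1).
\]
Moreover $\sigma_n^2=O(1)$, and the L\'evy distance between the law of $\sqrt n(T(H_n)-T(H_F))$ and $N(0,\sigma_n^2)$ tends to zero. In particular, if $\sigma_n^2\to\sigma^2$, which is automatic under (II), then
\[
\sqrt n\,\bigl(T(H_n)-T(H_F)\bigr)\stackrel{\mathcal D}{\longrightarrow}N(0,\sigma^2).
\]
\end{theorem}

\begin{remark}
By Example \ref{ex:fixed}, this contains Theorem 2.2 of \citet{FFW}, with the same variance. Here we read their assumption $0<h_F<\infty$ as it is used in their proofs: $h_F$ is bounded, and it is the positive derivative of $H_F$ at each $\xi_{p_i}$. Under (II) their rate $\alpha(k)=O(k^{-8})$ is replaced by summability. Under (I) the dimension may grow and $J$ need not be trimmed. In neither case do we need their bounds on the densities of $h$ evaluated at partly dependent arguments.
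\end{remark}

The conditions on $m$ and $\delta$ in (I) are sharp.

\begin{theorem}\label{thm:sharp}
Let $T(H)=H^{-1}(1/2)$. In both of the following cases the kernels and the level $1/2$ are regular.
\begin{itemize}
\item[(a)] Let the $X_i$ be independent and standard normal, $h(x)=|\frac1m\sum_ix_i|$ and $m/n\to c\in(0,1]$. Then $\sqrt n(T(H_n)-T(H_F))$ has a non-degenerate limit law which is not normal.
\item[(b)] For every $\rho>2$ there are a stationary sequence with $\E|X_1|^\rho<\infty$ and $\alpha(k)=O(k^{-\rho/(\rho-2)})$, and a sequence $m=o(n)$, such that for $h(x)=\frac1m\sum_ix_i$ we have $\sqrt n\,|T(H_n)-T(H_F)|\to\infty$ in probability.
\end{itemize}
\end{theorem}

\begin{remark}
Some continuity of the kernel is needed even for $1$-dependent data. Let $X_i=\varepsilon_{i+B_i}$, where the $\varepsilon_i$ are standard normal, the $B_i$ are uniform on $\{0,1\}$, and all are independent. Add to the kernel $\frac1m\sum_ix_i$ the indicator that two of its arguments coincide. This does not change $H_F$, so $\xi_{1/2}=0$. However, the sample contains about $n/4$ disjoint tied pairs. If $m/\sqrt n\to\infty$, all but a vanishing proportion of the subsamples contain one of them, and $\hat\xi_{1/2}\to1$ in probability.
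\end{remark}

\subsection{$U$-statistics and $U$-processes}

For fixed $t$, $H_n(t)$ is a $U$-statistic. The linear part of its Hoeffding decomposition \citep{Hoe48} is
\[
\Lambda_n(t)=\frac mn\sum_{i=1}^ng(X_i,t).
\]
Theorems \ref{thm:bah} and \ref{thm:main} rest on the fact that the other $m-1$ terms together are of smaller order.

\begin{theorem}\label{thm:lin}
Assume (I) or (II), and let the kernels be regular. Then $\sup_t\E\Lambda_n(t)^2=O(m/n)$, and there are events $\Omega_n$ with $\PP(\Omega_n)\to1$ such that
\[
\sup_{t\in\R}\E\bigl(|H_n(t)-H_F(t)-\Lambda_n(t)|\,1_{\Omega_n}\bigr)=o\bigl(\sqrt{m/n}\bigr).
\]
\end{theorem}

The proof uses no coupling in time. We cut the real line into cells and redraw each observation inside its cell. Since $H_n$ is symmetric, the old and the new sample may be compared after sorting, and then the kernel changes by $o(n^{-1/2})$ on nearly all subsamples. What remains is a function of the cell frequencies. It is close to a polynomial of degree $m$, which we linearize. Mixing enters only through variances of ordinary partial sums.

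The choice $J=1$, $d=0$ in Theorem \ref{thm:main} gives a result for $U$-statistics of growing dimension.

\begin{corollary}
Assume (I), and let the kernels be regular. Then the conclusions of Theorem \ref{thm:main} hold for $T(H_n)=\binom nm^{-1}\sum_Ih(X_I)$ and $T(H_F)=\E h(Y_1,\ldots,Y_m)$, with $\Phi_n(x)=m(\E h(x,Y_2,\ldots,Y_m)-T(H_F))$.
\end{corollary}

\section{Application: The Generalized Median Estimator}\label{sec:app}

Let the $X_i$ have the Pareto distribution function $1-(x_0/x)^\vartheta$, $x\ge x_0>0$. Let $\hat x_0$ be either $x_0$, if the threshold is known, or the minimum of the whole sample. We consider the generalized median estimator of \citet{BS} for the one-parameter model, with $\hat x_0$ plugged in:
\[
\hat\vartheta_{GM}=\frac{M_{2m}}{2m}\Bigl(\med_{|I|=m}\frac1m\sum_{i\in I}\log\frac{X_i}{\hat x_0}\Bigr)^{-1}.
\]
Here $M_{2m}$ is the median of the $\chi^2_{2m}$-distribution and $\med$ is the lower median. The estimator which maximizes the likelihood under independence is $\hat\vartheta_{ML}=(\frac1n\sum_i\log(X_i/\hat x_0))^{-1}$.

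\citet{FFW} simulate a variant which estimates $x_0$ separately in each subsample, and find it close to $\hat\vartheta_{ML}$ also for dependent data. That kernel does not satisfy (K1) uniformly in $m$. For the version above we obtain asymptotic equivalence.

\begin{corollary}
Let $\alpha(k)=O(k^{-\delta})$ for some $\delta>1$, and let $m\to\infty$ with $m=o(n)$. Then $\sqrt n(\hat\vartheta_{GM}-\hat\vartheta_{ML})\to0$ in probability, and $\sqrt n(\hat\vartheta_{GM}-\vartheta)$ converges to the centred normal law with variance
\[
\vartheta^4\Bigl(\var(\log X_1)+2\sum_{k=1}^\infty\cov(\log X_1,\log X_{k+1})\Bigr).
\]
\end{corollary}

\begin{proof}
The variables $X_i^*=\log(X_i/x_0)$ are exponential with mean $1/\vartheta$, so they satisfy (I) for large $\rho$. We apply Theorem \ref{thm:main} to them, with the estimator of Example \ref{ex:HL}. Here $\xi=\xi_{1/2}=M_{2m}/(2m\vartheta)=1/\vartheta+o(m^{-1/2})$. If $q_k$ is the density of a sum of $k$ independent copies of $X_1^*$, then
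\[
\Phi_n(x)-\Phi_n(0)=\int_0^x\frac{q_{m-1}(m\xi-u)}{q_m(m\xi)}\,du .
\]
By the local limit theorem the integrand is uniformly bounded and tends to $1$ pointwise. As $\Phi_n$ is centred, $\Phi_n(X_1^*)\to X_1^*-1/\vartheta$ in $L^\rho$. Lemma \ref{lem:var}(c) below gives
\[
\sqrt n(\hat\xi_{1/2}-\xi)=n^{-1/2}\sum_{i=1}^n(X_i^*-1/\vartheta)+o_p(1).
\]
For $\hat x_0=x_0$ we have $\hat\vartheta_{GM}=\vartheta\xi/\hat\xi_{1/2}$, and both claims follow by the delta method. Using the sample minimum subtracts $\min_iX_i^*$ from $\hat\xi_{1/2}$ and from $1/\hat\vartheta_{ML}$. For $\epsilon>0$ put $u=\PP(X_1^*\le\epsilon/\sqrt n)\sim\vartheta\epsilon/\sqrt n$. Chebyshev's inequality and Lemma \ref{lem:var}(a) give $\PP(\min_iX_i^*>\epsilon/\sqrt n)\le V(u)/(nu^2)\to0$. So the change is $o_p(n^{-1/2})$.
\end{proof}

Fewer than $n/(2m)$ upper outliers leave more than half of the subsamples untouched, whereas a single one can drive $\hat\vartheta_{ML}$ to zero. Thus $\hat\vartheta_{GM}$ resists a growing number of such outliers at no cost in asymptotic variance.

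\section{Preliminary Results}\label{sec:prel}

From now on, except in the proof of Theorem \ref{thm:sharp}, the kernels are regular, (I) or (II) holds, and $n$ is sufficiently large. Constants $C$ do not depend on $n$, on $t$, on the partition or on any summation index. Norms of functions are taken with respect to $F$ or its product measures $F^k$. Note that $F$ is continuous, since an atom of $F$ would produce an atom of $H_F$. We put
\[
r=\sqrt{m/n},\qquad b=r\sqrt m=m/\sqrt n,\qquad \ell=\log(1/r),
\]
so that $r\to0$ and $\ell\to\infty$.

It is convenient to replace $h$ by $m(h-\mu_n)/L$, with $\mu_n=0$ under (II). We write $H$ for the new $H_F$. After rescaling $M$ and $G$, regularity gives
\begin{equation}\label{eq:norm}
|h(x)-h(y)|\le\sum_{i=1}^m|x_i-y_i|,\qquad h_F\le\frac M{\sqrt m},\qquad H(z\sqrt m)\to G(z)\quad(z\in\R).
\end{equation}
At a regular level, $h_F(\xi_p)\ge1/(C\sqrt m)$, and the expansion in Definition \ref{def:reg} holds for $v_n=o(\sqrt m)$. An error $o_p(n^{-1/2})$ in the values of the old kernel is an error $o_p(b)$ in those of the new one. We write $f_t=1_{[h\le t]}$.

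Let $q=\rho$ under (I) and $q=\infty$ under (II). In both cases $\sum_k\alpha(k)^{1-2/q}<\infty$. Under (I) we define $\theta$, $\gamma$ and $\kappa$ by
\[
\theta=1-1/\delta,\qquad \rho\theta=2+4\gamma,\qquad\kappa=\gamma/\rho .
\]
The assumption on $\delta$ says exactly that $\gamma>0$. Also $\kappa<1/4$.

The first lemma collects the variance bounds. The random sign argument in part (b) is standard, see \citet{Rio}. For a Borel set $A$ let $D_A=F_n(A)-F(A)$.

\begin{lemma}\label{lem:var}
Put $V(u)=u+2\sum_{k\ge1}\min(u,4\alpha(k))$ for $0\le u\le1$. Then $V(u)\to0$ as $u\to0$, and $V(u)\le Cu^\theta$ under (I).
\begin{itemize}
\item[(a)] If $|\varphi|\le1$, then $\var\sum_{i\le n}\varphi(X_i)\le nV(\|\varphi\|_2^2)$.
\item[(b)] For countably many disjoint subsets $A$ of a set $S$ we have $\sum_A\E D_A^2\le V(F(S))/n$.
\item[(c)] For each $c>0$ there is a bounded non-decreasing function $\Psi$ with $\Psi(0+)=0$ such that $\|n^{-1/2}\sum_{i\le n}\varphi(X_i)\|_2\le\Psi(\|\varphi\|_2)$ for all centred $\varphi$ with $\|\varphi\|_q\le c$.
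\end{itemize}
\end{lemma}

\begin{proof}
The properties of $V$ follow by dominated convergence and by splitting the sum at $k=u^{-1/\delta}$. By the inequalities of Cauchy--Schwarz, \citet{Ibr} and \citet{Dav68}, $|\cov(\varphi(X_1),\varphi(X_{k+1}))|$ is at most
\begin{equation}\label{eq:cov}
\min\bigl(\|\varphi\|_2^2,\ 4\alpha(k)\|\varphi\|_\infty^2,\ 12\alpha(k)^{1-2/q}\|\varphi\|_q^2\bigr).
\end{equation}
Summing over $k$ gives (a) and (c). For (b), apply (a) to $\varphi=\sum_A\pm1_A$ and average over independent random signs.
\end{proof}

Next we look at the effect of fixing some arguments of the kernel. We use the projection inequality of \citet{Hoe48}: for symmetric $f\in L^2(F^m)$,
\begin{equation}\label{eq:proj}
m\var\E\bigl(f(Y_1,\ldots,Y_m)\mid Y_1\bigr)\le\var f(Y_1,\ldots,Y_m).
\end{equation}

\begin{lemma}\label{lem:g}
For all $t,t',x,x'\in\R$, $s\ge0$ and $1\le k\le m$,
\begin{itemize}
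\item[(a)] $\PP(|h(0,\ldots,0,Y_{k+1},\ldots,Y_m)-t|\le s)\le C(s+k)/\sqrt m$,
\item[(b)] $\|\sqrt m\,g(\cdot,t)\|_q\le C$,
\item[(c)] $m\|g(\cdot,t)\|_2^2\le H(t)(1-H(t))$ and $m\|g(\cdot,t)-g(\cdot,t')\|_2^2\le M|t-t'|/\sqrt m$,
\item[(d)] $\int|g(x,v)-g(x',v)|\,dv\le|x-x'|$ and $\int|g(x,v)|\,dv\le|x|+\E|Y_1|$.
\end{itemize}
\end{lemma}

\begin{proof}
The event $\sum_{i\le k}|Y_i|\le2k\E|Y_1|$ has probability at least $1/2$ and is independent of the event in (a). On their intersection $|h(Y_1,\ldots,Y_m)-t|\le s+2k\E|Y_1|$, so (a) follows from \eqref{eq:norm}. For $x\in\R^k$ and $y\in\R^{m-k}$,
\begin{equation}\label{eq:flip}
f_t(x,y)\ne f_t(0,y)\quad\text{implies}\quad|h(0,y)-t|\le|x_1|+\dots+|x_k|.
\end{equation}
With $k=1$ and (a) this gives $|g(x,t)|\le C(1+|x|)/\sqrt m$, which proves (b) under (I). Under (II), (b) is trivial. Part (c) is \eqref{eq:proj} for $f_t$ and $f_t-f_{t'}$. The first integral in (d) is at most $\E|h(x,Y_2,\ldots,Y_m)-h(x',Y_2,\ldots,Y_m)|$. The second bound follows by integrating over $x'$, since $g(\cdot,v)$ is centred.
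\end{proof}

We now describe the redrawing. Consider a non-random countable partition of $\R$ into intervals. Intervals of probability zero almost surely contain no observation and are ignored. The others are called cells. For a cell $A$ let $F_A=F(\cdot\mid A)$. Given $X=(X_1,\ldots,X_n)$, draw $\hat X_1,\ldots,\hat X_n$ independently, $\hat X_i$ from $F_A$ if $X_i\in A$. Let $\hat H_n$ be $H_n$ computed from the new sample. Since the cells are intervals, the order statistics $X_{(i)}$ and $\hat X_{(i)}$ lie in the same cell. Put $d_i=|X_{(i)}-\hat X_{(i)}|$.

Let $\bar f_t$ and $\bar g(\cdot,t)$ be the conditional expectations of $f_t$ and $g(\cdot,t)$, under $F^m$ and $F$, given the cells of their arguments. With $\tilde F=\sum_AF_n(A)F_A$ we define
\begin{align*}
\bar H_n(t)&=\E(\hat H_n(t)\mid X)=\binom nm^{-1}\sum_I\bar f_t(X_I),\\
\tilde H_n(t)&=\int\bar f_t\,dF_n^m=\int f_t\,d\tilde F^m,\\
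\bar\Lambda_n(t)&=\frac mn\sum_{i=1}^n\bar g(X_i,t)=m\int f_t\,d\bigl((\tilde F-F)\otimes F^{m-1}\bigr).
\end{align*}
The first bound below is of the kind used for empirical Wasserstein distances by \citet{DM}.

\begin{lemma}\label{lem:redraw}
Under (I) there is a function $\Gamma$ with $\Gamma(0+)=0$ such that, if all cells have probability at most $\pi\in(0,1]$,
\[
\E\sum_{i=1}^nd_i\le\Gamma(\pi)\sqrt n,\qquad\sup_t\,m\|g(\cdot,t)-\bar g(\cdot,t)\|_2^2\le C\,\Gamma(\pi)^{1/2}.
\]
\end{lemma}

\begin{proof}
We have $\sum_id_i=\int|\sum_i\zeta_i(x)|\,dx$ with $\zeta_i(x)=1_{[X_i\le x]}-1_{[\hat X_i\le x]}$. Since $\hat X_i$ has law $F$ and lies in the cell of $X_i$, the variable $\zeta_i(x)$ is centred and
\[
\E\zeta_i(x)^2\le u(x):=\min\bigl(\pi,2\PP(|X_1|\ge|x|)\bigr).
\]
For $i\neq j$ the covariance of $\zeta_i(x)$ and $\zeta_j(x)$ equals that of $\E(\zeta_i(x)\mid X_i)$ and $\E(\zeta_j(x)\mid X_j)$, so its modulus is at most $4\alpha(|i-j|)$. Hence the first bound holds with $\Gamma(\pi)=\int V(u(x))^{1/2}dx$. The integrand is at most $C(1+|x|)^{-1-2\gamma}$, so $\Gamma(0+)=0$.

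The same argument applies to $Y=(Y_1,\ldots,Y_m)$ and its redrawn version $\hat Y$. As $h$ is symmetric, it gives $\E|h(Y)-h(\hat Y)|\le\Gamma(\pi)\sqrt m$. With $s=(m\Gamma(\pi))^{1/2}$,
\begin{align*}
2\|f_t-\bar f_t\|_2^2=\PP(f_t(Y)\ne f_t(\hat Y))&\le\PP(|h(Y)-t|\le s)+\PP(|h(Y)-h(\hat Y)|>s)\\
&\le(2M+1)\Gamma(\pi)^{1/2}.
\end{align*}
Now apply \eqref{eq:proj} to $f_t-\bar f_t$.
\end{proof}

The functions $\bar H_n$ and $\tilde H_n$ correspond to sampling without and with replacement. The total variation bound in the next lemma goes back to \citet{DF}. For bounds on density ratios of this kind see \citet{DSW}.

\begin{lemma}\label{lem:urn}
Draw $m\le n/2$ times from an urn with $n$ balls of at most $K$ colours. The probability of any sequence of colours without replacement is at most $e^{2Km/n}$ times its probability with replacement. In particular, the total variation distance of the two laws is at most $2Km/n$.
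\end{lemma}

\begin{proof}
Let colour $c$ have $N_c$ balls and occur $k_c\le N_c$ times in the sequence. Arrange the $m$ numbers $i/N_c$, $0\le i<k_c$, as $u_0\le\dots\le u_{m-1}$. At most $N_cu+1$ numbers of colour $c$ are $\le u$, so $j+1\le nu_j+K$. The ratio of the two probabilities is therefore
\[
\prod_{j=0}^{m-1}\frac{1-u_j}{1-j/n}\le\prod_{j=0}^{m-1}\Bigl(1+\frac{K-1}{n-j}\Bigr)\le e^{2Km/n}.\qedhere
\]
\end{proof}

In a multilinear form in the $D_A$, one factor can be made to contribute $n^{-1/2}$, however many cells there are.

\begin{lemma}\label{lem:multi}
Let $\mathcal A$ be a family of cells with summable weights $\lambda_A>0$, and let $S$ be a Borel set. Let $c(A_1,\ldots,A_k)$, $A_i\in\mathcal A$, be numbers of modulus at most $c_0$ which vanish unless $A_1\subset S$. All of these are non-random. If $\tau$ is a constant and $(\sum_{\mathcal A}\lambda_A)(\sum_{\mathcal A}D_A^2/\lambda_A)\le\tau^2$ on an event $\Omega$, then
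\[
\E\Bigl(1_\Omega\Bigl|\sum_{A_1,\ldots,A_k\in\mathcal A}c(A_1,\ldots,A_k)D_{A_1}\cdots D_{A_k}\Bigr|\Bigr)\le c_0\,\tau^{k-1}\sqrt{V(F(S))/n}.
\]
\end{lemma}

\begin{proof}
We may assume $\sum\lambda_A=1$. By the Cauchy--Schwarz inequality in $A_2,\ldots,A_k$, the modulus of the sum is on $\Omega$ at most
\[
\tau^{k-1}\Bigl(\sum_{A_2,\ldots,A_k}\lambda_{A_2}\cdots\lambda_{A_k}\Bigl(\sum_{A_1}c(A_1,\ldots,A_k)D_{A_1}\Bigr)^2\Bigr)^{1/2}.
\]
By Lemma \ref{lem:var}(a), each inner square has expectation at most $c_0^2V(F(S))/n$.
\end{proof}

For the rest of this section we assume (I) and use the following partition $\mathcal P_n$. Let $w$ be the largest number $2^i$, $i\in\mathbb Z$, which does not exceed $b/\ell^4$ if $b\le\ell^3$, and does not exceed $b/\ell^2$ if $b>\ell^3$. Then
\begin{equation}\label{eq:w}
\ell^2\le b/w\le2\ell^4,\qquad\text{and either}\quad w\le1/\ell\quad\text{or}\quad w\ge\ell/2 .
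\end{equation}
Start from the intervals $(iw,(i+1)w]$, $i\in\mathbb Z$. If $w\ge\ell/2$, replace the two intervals forming $(-w,w]$ by $\lceil\ell\rceil$ intervals of equal probability. We call these cells central and all other cells ordinary. Every cell has length at most $2w$, central cells have probability at least $1/(2\ell)$, and $\pi_n=\sup_AF(A)\to0$.

Let $S_0=(-1,1]$ and $S_j=(-2^j,2^j]\setminus(-2^{j-1},2^{j-1}]$ for $j\ge1$. Each ordinary cell lies in some $S_j$ with $2^j\ge\max(1,w)$, and $S_j$ contains at most $2^{j+1}/w$ ordinary cells. Moreover
\begin{equation}\label{eq:shell}
F(S_j)\le C2^{-j\rho},\qquad V(F(S_j))\le C2^{-j(2+4\gamma)}.
\end{equation}
Put $\lambda_A=\ell^5n^{-1/2}2^{-j(1+\gamma)}$ for an ordinary cell $A\subset S_j$, and $\lambda_A=0$ for a central cell. We call $A$ light if $F(A)<\lambda_A$, and heavy otherwise. This classification is not random. On heavy cells the relative error of $F_n$ is small, and on light cells the total absolute error is small.

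\begin{lemma}\label{lem:event}
Put $\chi=\ell^9(r^2+\min(r^{2\kappa},m^{-\kappa}))$ and $\eta=r^{\kappa/3}$. Then $\chi\le r^\kappa$, and on events $\Omega_n^*$ with $\PP(\Omega_n^*)\to1$ we have
\begin{gather}
m\sum_{A\text{ heavy}}\frac{D_A^2}{F(A)}\le\chi,\qquad\sup_{A\text{ heavy}}\frac{|D_A|}{F(A)}\le\ell^{-4},\label{eq:heavy}\\
\Bigl(\sum_{A\text{ light}}|D_A|\Bigr)^2\le\Bigl(\sum_{A\text{ light}}\lambda_A\Bigr)\Bigl(\sum_{A\text{ light}}\frac{D_A^2}{\lambda_A}\Bigr)\le\frac{\eta^2}{m^2}.\label{eq:light}
\end{gather}
\end{lemma}

\begin{proof}
The bound on $\chi$ is clear for large $n$. We estimate the expectation of $W=m\sum_AD_A^2/\max(F(A),\lambda_A)$ with Lemma \ref{lem:var}(b). The central cells contribute at most $C\ell r^2$. The ordinary cells in $S_j$ with $F(A)\ge w2^{-j}m^{-1/2}$ contribute at most
\[
m\,\frac{2^j\sqrt m}{w}\,\frac{V(F(S_j))}n\le C\,\frac{b^2}w\,m^{-1/2}\,2^{-j}.
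\]
The union of the other ordinary cells in $S_j$ has probability $u\le\min(2m^{-1/2},C2^{-j\rho})$. Since $\theta=2\kappa+(2+2\gamma)/\rho$, we get $V(u)\le Cm^{-\kappa}2^{-j(2+2\gamma)}$. So these cells contribute at most
\[
m\sqrt n\,2^{j(1+\gamma)}\,\frac{V(u)}n\le C\,b\,m^{-\kappa}2^{-j}\le C\,\frac{b^2}w\,m^{-\kappa}\,2^{-j}.
\]
Summing over $2^j\ge\max(1,w)$ and using \eqref{eq:w},
\[
\E W\le C\ell r^2+C(b/w)^2\min(w,1)\,m^{-\kappa}\le C\ell r^2+C\ell^8\min(b^{2\kappa},1)\,m^{-\kappa}\le C\chi/\ell .
\]
Next, by Lemma \ref{lem:var}(b) and \eqref{eq:shell},
\[
\PP\bigl(|D_A|>\ell^{-4}\lambda_A\text{ for some ordinary }A\bigr)\le\ell^{-2}\sum_j2^{j(2+2\gamma)}V(F(S_j))\le C\ell^{-2}.
\]
Let $\Omega_n^*$ be the event that $W\le\chi$ and $|D_A|\le\ell^{-4}\lambda_A$ for all ordinary $A$. On this event a central cell satisfies $D_A^2/F(A)^2\le2\ell\chi\le\ell^{-8}$, so \eqref{eq:heavy} holds. Finally $\sum_A\lambda_A\le C\ell^5/(w\sqrt n)\le C\ell^9/m$. Thus the product in \eqref{eq:light} is at most $C\ell^9r^\kappa/m^2\le\eta^2/m^2$. The first inequality in \eqref{eq:light} is that of Cauchy--Schwarz.
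\end{proof}

The following lemma is the main step.

\begin{lemma}\label{lem:poly}
For the partition $\mathcal P_n$ we have $\sup_t\E\bigl(|\tilde H_n(t)-H(t)-\bar\Lambda_n(t)|\,1_{\Omega_n^*}\bigr)=o(r)$.
\end{lemma}

\begin{proof}
Fix $t$ and write $f=f_t$. All bounds below are uniform in $t$, and pathwise bounds are meant on $\Omega_n^*$. Since $\sum_AD_A=0$, we have $\tilde F=F+\nu_0+\nu_1$ with
\[
\nu_0=\sum_{A\text{ heavy}}D_A(F_A-F),\qquad\nu_1=\sum_{A\text{ light}}D_A(F_A-F).
\]
The density $\psi=d\nu_0/dF$ is the centred version of $\sum_{A\text{ heavy}}D_A1_A/F(A)$. By \eqref{eq:heavy}, $|\psi|\le2\ell^{-4}$ and $m\|\psi\|_2^2\le\chi$. Put $\Pi_i(y)=\prod_{s\le i}(1+\psi(y_s))$, with $\Pi_0=1$. For $1\le k\le m$ and $y\in\R^{m-k}$ let
\begin{align*}
\Delta_{A_1,\ldots,A_k}(y)&=\int f(x,y)\prod_{i=1}^k(F_{A_i}-F)(dx_i),\\
Z_k(y)&=\sum_{A_1,\ldots,A_k\text{ light}}D_{A_1}\cdots D_{A_k}\,\Delta_{A_1,\ldots,A_k}(y),
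\end{align*}
and for $y\in\R^{m-1}$ let $Z_0(y)=\sum_{A\text{ heavy}}D_A\Delta_A(y)$. Then $|Z_0|\le2$, and $|Z_k|\le(2\eta/m)^k$ for $k\ge1$ by \eqref{eq:light}. We expand $\tilde F^m$ in powers of $\nu_1$. As $f$ is symmetric, this gives $\tilde H_n(t)-H(t)-\bar\Lambda_n(t)=Q_0+Q_1+Q_2$, where
\begin{align*}
Q_0&=\int f\,\Bigl(\Pi_m-1-\sum_{i=1}^m\psi(y_i)\Bigr)dF^m=\sum_{i=0}^{m-1}\int Z_0\,(\Pi_i-1)\,dF^{m-1},\\
Q_1&=m\int Z_1\,(\Pi_{m-1}-1)\,dF^{m-1},\qquad Q_2=\sum_{k=2}^m\binom mk\int Z_k\,\Pi_{m-k}\,dF^{m-k}.
\end{align*}
The second form of $Q_0$ comes from $\Pi_m-1=\sum_{i<m}\psi(y_{i+1})\Pi_i$.

\emph{Step 1: the products $\Pi_i$ are close to one.} For $a=\pm\ell^4$ we have $|a\psi|\le2$, so Taylor's formula gives $(1+\psi)^a\le1+a\psi+Ca^2\psi^2$. Hence $\int\Pi_i^a\,dF^i\le\exp(C\ell^8\chi)\le2$ for all $i\le m$. It follows that
\begin{equation}\label{eq:conc}
\int|\Pi_i-1|\,1_{[|\Pi_i-1|>1/\ell]}\,dF^i\le2(1+1/\ell)^{1-\ell^4}+2(1-1/\ell)^{\ell^4}\le e^{-\ell^2}=r^\ell .
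\end{equation}

\emph{Step 2: the terms $Q_0$ and $Q_1$.} For $y\in\R^{m-1}$ put $u(y)=|h(0,y)-t|$. We have $|\Delta_A(y)|\le1$ and, by \eqref{eq:flip},
\[
\sum_AF(A)\Delta_A(y)^2\le\var f(Y_1,y)\le\PP(|Y_1|\ge u(y))\le C(1+u(y))^{-\rho}.
\]
Apply Lemma \ref{lem:var}(a) to $\sum_A\Delta_A(y)1_A$, summed over the heavy or over the light cells. This gives $\E|Z_i(y)|\le Cn^{-1/2}(1+u(y))^{-1-2\gamma}$ for $i=0,1$. By Lemma \ref{lem:g}(a), $h(0,Y_2,\ldots,Y_m)$ falls into any interval of length one with probability at most $C/\sqrt m$. Therefore
\begin{equation}\label{eq:Z01}
m\,\E\int|Z_i|\,dF^{m-1}\le\frac{Cm}{\sqrt{nm}}=Cr,\qquad i=0,1 .
\end{equation}
By \eqref{eq:conc} and \eqref{eq:Z01},
\[
\E(|Q_1|1_{\Omega_n^*})\le Cr/\ell+2\eta r^\ell,\qquad\E(|Q_0|1_{\Omega_n^*})\le Cr/\ell+2mr^\ell .
\]
The first bound is $o(r)$, and so is the second if $m\le r^{-2/\kappa}$. If $m>r^{-2/\kappa}$, then $\chi\le2\ell^9r^2$, and we use the first form of $Q_0$. By orthogonality,
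\[
|Q_0|\le\Bigl(\sum_{k=2}^m\binom mk\|\psi\|_2^{2k}\Bigr)^{1/2}\le\chi=o(r).
\]

\emph{Step 3: the term $Q_2$.} Let $k\ge2$, $y\in\R^{m-k}$ and $u(y)=|h(0,\ldots,0,y)-t|$. In the definition of $\Delta_{A_1,\ldots,A_k}$ we may replace $f(x,y)$ by $f(x,y)-f(0,y)$. Expand the product of signed measures into $2^k$ terms and use \eqref{eq:flip}. If all $A_i$ lie in $[-2^j,2^j]$, we obtain
\[
|\Delta_{A_1,\ldots,A_k}(y)|\le2^k\omega_{kj}(y),\qquad\omega_{kj}(y):=\PP\bigl(u(y)\le k2^j+|Y_1|+\dots+|Y_k|\bigr).
\]
By Lemma \ref{lem:g}(a), $\int\omega_{kj}\,dF^{m-k}\le Ck2^j/\sqrt m$.

Light cells are ordinary. Group the tuples in $Z_k$ by the largest $j$ for which one of their cells lies in $S_j$, and by the first position at which such a cell occurs. To each group apply Lemma \ref{lem:multi}, with this position in the role of the first, $S=S_j$ and $\tau=\eta/m$. With \eqref{eq:shell} we get
\begin{align*}
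\E\Bigl(1_{\Omega_n^*}\int|Z_k|\,dF^{m-k}\Bigr)&\le C\sum_{j\ge0}k\,2^k\,\frac{k2^j}{\sqrt m}\Bigl(\frac\eta m\Bigr)^{k-1}\frac{2^{-j(1+2\gamma)}}{\sqrt n}\\
&\le\frac{Ck^22^k}{\sqrt{nm}}\Bigl(\frac\eta m\Bigr)^{k-1}.
\end{align*}
Since $0\le\Pi_i\le2+|\Pi_i-1|1_{[|\Pi_i-1|>1/\ell]}$, this and \eqref{eq:conc} give
\[
\E(|Q_2|1_{\Omega_n^*})\le Cr\sum_{k\ge2}\frac{k^22^k\eta^{k-1}}{k!}+e^{2\eta}r^\ell=o(r).\qedhere
\]
\end{proof}

\section{Proofs}\label{sec:proofs}

We first deduce Theorems \ref{thm:main} and \ref{thm:bah} from Theorem \ref{thm:lin}, which is proved afterwards. The normalization \eqref{eq:norm} remains in force, and $R_n=H_n-H-\Lambda_n$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
In the present normalization we have $\Phi_n=L\varphi_n$, where
\[
\varphi_n(x)=-\int g(x,t)J(H(t))\,dt-\sum_{i=1}^da_i\frac{g(x,\xi_{p_i})}{h_F(\xi_{p_i})},
\]
and the claimed expansion reads $T(H_n)-T(H)=\frac mn\sum_i\varphi_n(X_i)+o_p(b)$. Theorems \ref{thm:bah} and \ref{thm:lin} give $\hat\xi_p-\xi_p=-\Lambda_n(\xi_p)/h_F(\xi_p)+o_p(b)$ at each level $p=p_i$. By Fubini's theorem,
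\[
\int_0^1\bigl(H_n^{-1}(u)-H^{-1}(u)\bigr)J(u)\,du=-\int_\R\int_{H(t)}^{H_n(t)}J(u)\,du\,dt .
\]
So for the expansion it remains to prove that
\begin{equation}\label{eq:goal}
\int_\R e_n(t)\,dt=o_p(b),\qquad e_n(t):=\int_{H(t)}^{H_n(t)}J(u)\,du-J(H(t))\Lambda_n(t).
\end{equation}

\emph{(i) The range $|t|\le B\sqrt m$ for fixed $B$.} Let $\bar J(t)$ be the average of $J$ between $H(t)$ and $H_n(t)$, with $\bar J(t)=J(H(t))$ if these coincide. Then $e_n=\bar JR_n+(\bar J-J(H))\Lambda_n$. By Theorem \ref{thm:lin} the first term contributes $o_p(r\sqrt m)=o_p(b)$. By Lemmas \ref{lem:var}(c) and \ref{lem:g}, the expected modulus of the contribution of the second is at most
\[
b\int_{-B}^B\bigl\|\bar J(t)-J(H(t))\bigr\|_2\,\Psi\Bigl(\sqrt{H(t)(1-H(t))}\Bigr)\,dz,\qquad t=z\sqrt m .
\]
Both factors in the integrand are bounded. If $G(z)\in\{0,1\}$, the second tends to zero. If $J$ is continuous at $G(z)$, the first tends to zero, because $H(t)\to G(z)$ and $H_n(t)\to G(z)$ in probability. By dominated convergence the expression is $o(b)$.

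Under (II), $J$ vanishes near $0$ and $1$. For large $B$, by monotonicity and the convergence of $H_n(\pm B\sqrt m)$, the function $e_n$ then vanishes on $|t|>B\sqrt m$ with probability tending to one. So \eqref{eq:goal} holds.

\emph{(ii) The range $|t|>B\sqrt m$ under (I).} The martingale differences of $h(Y_1,\ldots,Y_m)$ along $Y_1,Y_2,\ldots$ are bounded by $|Y_i|+\E|Y_1|$. Burkholder's inequality gives $\|h-\int h\,dF^m\|_\rho\le C\sqrt m$. Together with the convergence in \eqref{eq:norm}, this shows $\|h\|_\rho\le C\sqrt m$.

The function $\varphi^B=\int_{|t|>B\sqrt m}g(\cdot,t)J(H(t))\,dt$ is centred. By Lemma \ref{lem:g}(d) and (c), $\|\varphi^B\|_\rho\le C$ and
\[
\|\varphi^B\|_2\le\frac C{\sqrt m}\int_{|t|>B\sqrt m}\sqrt{H(t)(1-H(t))}\,dt\le CB^{1-\rho/2}.
\]
So $\int_{|t|>B\sqrt m}J(H)\Lambda_n\,dt$ has $L^2$-norm at most $b\,\Psi(CB^{1-\rho/2})$.

The other part of $e_n$ is bounded by $C|H_n-H|$. Here we use a partition into a fixed number $K$ of cells of probability $1/K$. Comparing the kernel on corresponding subsets of the two sorted samples gives $\int|H_n-\hat H_n|\,dt\le\frac mn\sum_id_i$. By Lemma \ref{lem:redraw},
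\[
\E\int|H_n-\bar H_n|\,dt\le\Gamma(1/K)\,b .
\]
Moreover $\bar H_n(t)=\int f_t\,\Pi\,dF^m$, where $\Pi(y)$ is $K^m$ times the probability that $m$ draws without replacement from the sample fall successively into the cells of $y_1,\ldots,y_m$. We have $\int\Pi\,dF^m=1$. By Lemmas \ref{lem:urn} and \ref{lem:var}(b),
\[
\|\Pi-1\|_2^2\le e^{4Kr^2}\Bigl(1+K\sum_AD_A^2\Bigr)^m-1=O_p(r^2).
\]
Consequently
\[
\int_{|t|>B\sqrt m}|\bar H_n-H|\,dt\le\int(|h|-B\sqrt m)_+\,|\Pi-1|\,dF^m\le CB^{1-\rho/2}\sqrt m\,\|\Pi-1\|_2,
\]
where $\sqrt m\,\|\Pi-1\|_2=O_p(b)$ does not depend on $B$. Choosing first $K$ and then $B$ large, and using (i), we obtain \eqref{eq:goal}.

\emph{(iii) Asymptotic normality.} The sequence $(\varphi_n)$ is bounded in $L^q(F)$ and relatively compact in $L^2(F)$. Under (II) this is clear, as it consists of one bounded function. Under (I), the integral terms are centred and uniformly Lipschitz by Lemma \ref{lem:g}(d), so the Arzel\`a--Ascoli theorem and dominated convergence apply to them. The other terms are bounded multiples of functions $\sqrt m\,g(\cdot,t)$. These are bounded in $L^\rho$. By Lemma \ref{lem:redraw} they lie within $L^2$-distance $C\Gamma(1/K)^{1/4}$ of a fixed $K$-dimensional space, for every $K$. So they form a totally bounded set.

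By \eqref{eq:cov}, $\sigma_n^2=O(1)$. Every subsequence has a further subsequence along which $\Phi_n\to\Phi$ in $L^2(F)$, with $\Phi$ centred and $\|\Phi\|_q<\infty$. Along it, $n^{-1/2}\sum_i(\Phi_n-\Phi)(X_i)\to0$ in $L^2$ by Lemma \ref{lem:var}(c). By \eqref{eq:cov} and dominated convergence, $\sigma_n^2$ tends to the long-run variance $\sigma^2$ of $(\Phi(X_i))$. The central limit theorem of \citet{Ibr} states that $n^{-1/2}\sum_i\Phi(X_i)$ converges to $N(0,\sigma^2)$ if $\Phi$ is centred, $\|\Phi\|_q<\infty$ and $\sum_k\alpha(k)^{1-2/q}<\infty$ for some $2<q\le\infty$. (For $\sigma=0$ this is Chebyshev's inequality.) Hence the L\'evy distance tends to zero along the subsequence, and so along the whole sequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bah}]
We follow the method of \citet{Gho}. Put $U_n=(\hat\xi_p-\xi_p)/b$ and $W_n=(p-H_n(\xi_p))/(b\,h_F(\xi_p))$. Since $b\,h_F(\xi_p)\ge r/C$, Theorem \ref{thm:lin} gives $W_n=O_p(1)$. Fix $u\in\R$ and let $t=\xi_p+ub$. Because $b=o(\sqrt m)$, Lemmas \ref{lem:var}(c) and \ref{lem:g} give $\Lambda_n(t)-\Lambda_n(\xi_p)=o_p(r)$. By Theorem \ref{thm:lin} and the regularity of $p$,
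\[
H_n(t)-p=b\,h_F(\xi_p)\,\bigl(u-W_n+o_p(1)\bigr).
\]
Now $U_n\le u$ if and only if $H_n(t)\ge p$. So for every $\epsilon>0$,
\[
\PP(U_n\le u,\ W_n\ge u+\epsilon)\to0,\qquad\PP(U_n>u,\ W_n\le u-\epsilon)\to0 .
\]
Let $u$ run through a finite grid of mesh $\epsilon$ covering an interval which contains $W_n$ with high probability. This shows $U_n-W_n=o_p(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lin}]
The bound on $\Lambda_n$ follows from Lemmas \ref{lem:var}(c) and \ref{lem:g}(b). Call a process $N_n(t)$ negligible if $\sup_t\E(|N_n(t)|1_{\Omega_n})=o(r)$ for some events $\Omega_n$ with $\PP(\Omega_n)\to1$. We will find a partition and a number $0<s=o(b)$ such that:
\begin{itemize}
\item[(i)] the positive parts of $H_n(t)-\bar H_n(t+s)$ and $\bar H_n(t-s)-H_n(t)$ are negligible,
\item[(ii)] $\bar H_n-\tilde H_n$ is negligible,
\item[(iii)] $\tilde H_n-H-\bar\Lambda_n$ is negligible,
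\item[(iv)] $\sup_tm\|g(\cdot,t)-\bar g(\cdot,t)\|_2^2\to0$.
\end{itemize}
This suffices. Indeed, $|H(t\pm s)-H(t)|\le Ms/\sqrt m=o(r)$. By (iv) and Lemma \ref{lem:g}, the centred functions $\sqrt m(\bar g(\cdot,t\pm s)-g(\cdot,t))$ are bounded in $L^q$ and tend to zero in $L^2$, uniformly in $t$. So $\bar\Lambda_n(t\pm s)-\Lambda_n(t)$ is negligible by Lemma \ref{lem:var}(c). With (ii) and (iii), $\bar H_n(t\pm s)-H(t)-\Lambda_n(t)$ is negligible, and by (i) so is $R_n$.

\medskip
\emph{Setting (I).} We use $\mathcal P_n$. Then (iii) is Lemma \ref{lem:poly}, and (iv) follows from Lemma \ref{lem:redraw}.

For (i), put $\epsilon=\max(\Gamma(\pi_n)^{1/3},\ell^{-1/2})\to0$ and $s=4\epsilon b$. Let $E$ be the event $\sum_id_i\le\epsilon\sqrt n$. By Lemma \ref{lem:redraw}, $\PP(E^c)\le\epsilon^2$. So $\PP(E^c\mid X)\le\epsilon$ with probability at least $1-\epsilon$. Recall that $d_i\le2w$, and that $e^x\le1+2x$ on $[0,1]$. Maclaurin's inequality gives, on $E$,
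\[
\binom nm^{-1}\sum_I\prod_{i\in I}e^{d_i/(2w)}\le\Bigl(\frac1n\sum_{i=1}^ne^{d_i/(2w)}\Bigr)^m\le e^{\epsilon b/w}.
\]
Hence the proportion of subsets $I$ with $\sum_{i\in I}d_i>s$ is at most $e^{-\epsilon b/w}$. By \eqref{eq:w} this is at most $\beta:=\exp(-\ell^{3/2})=o(r)$. Since $H_n$ and $\hat H_n$ can be computed from the sorted samples, we have on $E$
\begin{equation}\label{eq:sand}
\hat H_n(t-s)-\beta\le H_n(t)\le\hat H_n(t+s)+\beta\qquad\text{for all }t .
\end{equation}
As in \citet{Hoe63}, $\hat H_n(t)$ is an average, over all permutations of the indices, of means of $\lfloor n/m\rfloor$ indicators based on disjoint blocks. These are independent given $X$, so $\var(\hat H_n(t)\mid X)\le1/(4\lfloor n/m\rfloor)\le r^2$. If $\PP(E^c\mid X)\le\epsilon$, then
\[
\bigl|\E\bigl((\hat H_n(t)-\bar H_n(t))1_E\mid X\bigr)\bigr|=\bigl|\E\bigl((\hat H_n(t)-\bar H_n(t))1_{E^c}\mid X\bigr)\bigr|\le r\sqrt\epsilon .
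\]
Multiply \eqref{eq:sand} by $1_E$, condition on $X$ and divide by $\PP(E\mid X)\ge1/2$. This bounds both positive parts in (i) by $\beta+2r\sqrt\epsilon=o(r)$.

For (ii), $\sup_t|\bar H_n(t)-\tilde H_n(t)|$ is at most the total variation distance between the sequences of cells obtained by $m$ draws from the sample without and with replacement. Let $R=\sqrt m\,r^{1/3}$. Give each cell meeting $[-R,R]$ its own colour, and give all remaining cells one further colour. By \eqref{eq:w} the number of colours is $K\le2R/w+\ell+4\le C\ell^4r^{-2/3}$. Let $N$ observations have the last colour. Given a sequence of colours in which the last one occurs $k$ times, the two conditional laws of the cells differ by at most $k(k-1)/(2N)$, or not at all if $N=0$. Without replacement, $k(k-1)$ has mean at most $m^2N^2/n^2$. With Lemma \ref{lem:urn} we obtain
\[
\E\sup_t|\bar H_n(t)-\tilde H_n(t)|\le2Kr^2+\frac{m^2\,\E N}{2n^2}\le2Kr^2+\frac{m^2}{n}\,\frac{\E X_1^2}{R^2}\le C\ell^4r^{4/3}=o(r).
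\]

\emph{Setting (II).} Now $r$ and $b$ are of order $n^{-1/2}$. As $\E|X_1|<\infty$, there is a sequence $\epsilon\to0$ such that $R=\epsilon^2\sqrt n$ satisfies $\PP(|X_1|\ge R)=o(n^{-1/2})$. Divide $(-R,R]$ into $\lceil2\epsilon n\rceil$ intervals of equal length, which is at most $\epsilon/\sqrt n$. Add the two remaining half-lines, and call their union $O$. There are $K=o(n)$ cells. Put $s=m\epsilon/\sqrt n$.

Redrawing changes the kernel by at most $s$ on every subsample which avoids $O$. Hence the positive parts in (i) are at most $mF_n(O)$, which has expectation $o(r)$. For the same reason $\|f_t-\bar f_t\|_2^2\le Cs+mF(O)$, and (iv) follows from \eqref{eq:proj}. Claim (ii) holds because $|\bar H_n-\tilde H_n|\le m^2/n$. Finally, expanding $\tilde F^m=(F+\sum_AD_AF_A)^m$ gives
\[
\tilde H_n(t)-H(t)-\bar\Lambda_n(t)=\sum_{k=2}^m\binom mk\sum_{A_1,\ldots,A_k}c_t(A_1,\ldots,A_k)D_{A_1}\cdots D_{A_k}
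\]
with non-random coefficients in $[0,1]$. By Lemma \ref{lem:var}(b), the event $K\sum_AD_A^2\le(K/n)^{1/2}$ has probability tending to one. Lemma \ref{lem:multi} with $\lambda_A=1$, $S=\R$ and $\tau=(K/n)^{1/4}\to0$ gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
We return to the original scale of the kernels. Let $\bar X_I$ and $\bar X_n$ be the means of a subsample and of the whole sample.

(a) The law of $\sqrt m\,h(Y_1,\ldots,Y_m)$ is that of $|Y_1|$ for every $m$, which gives regularity. Let $I,I'$ be uniform $m$-subsets, independent of each other and of the sample. Given $I$ and $I'$, the pair $\sqrt m(\bar X_I-\bar X_n,\bar X_{I'}-\bar X_n)$ is centred normal with variances $1-m/n$. Its covariance $|I\cap I'|/m-m/n$ tends to zero in probability. So the pair converges to two independent $N(0,1-c)$ variables. Computing the mean and variance of conditional expectations of test functions, we see that the conditional law of $\sqrt m(\bar X_I-\bar X_n)$ given $X$ converges weakly, in probability, to $N(0,1-c)$.

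Let $\phi(x)$ be the unique median of $|x+\sqrt{1-c}\,Y_1|$. Since $\sqrt m\bar X_n$ has law $N(0,m/n)$, we conclude that $\sqrt m\,T(H_n)$ converges in distribution to $\phi(\sqrt c\,Y_1)$. The function $\phi$ is continuous, non-negative and unbounded, while $\sqrt m\,T(H_F)$ is constant. Hence the limit law in (a) is non-degenerate and bounded from below.

(b) Counterexamples to the central limit theorem for sums under slow mixing go back to \citet{Dav73}; see also \citet{DMR}. We use an explicit Poisson moving average. Let $\delta=\rho/(\rho-2)$, so that $\delta/\rho=(\delta-1)/2$. For $k\ge2$ put $c_k=k^{\delta/\rho}(\log k)^{-1/2}$. For $s\in\mathbb Z$ let $N_{s,k}$ be the difference of two independent Poisson variables with mean $k^{-\delta-2}$. Let the $\varepsilon_i$ be standard normal, and take all these variables independent. Define
\[
X_i=\varepsilon_i+\sum_{k\ge2}c_k\sum_{s=i-k+1}^iN_{s,k}.
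\]
The double sum is compound Poisson, with jumps $c_k$ and $-c_k$ each of intensity $k^{-\delta-1}$. Since $\sum_kk^{-\delta-1}c_k^\rho=\sum_kk^{-1}(\log k)^{-\rho/2}<\infty$, we have $\E|X_1|^\rho<\infty$. The sequence is stationary, and $F$ has a bounded, positive and symmetric density. So $T(H_F)=0$, and Example \ref{ex:HL} gives regularity whenever $m\to\infty$.

Consider the variables $N_{s,k}$ which enter both $X_j$ and $X_{j+l}$. They all vanish outside an event of probability at most $2\sum_{k>l}k^{-\delta-1}$. Deleting them from $(X_i)_{i\ge j+l}$ gives a sequence independent of $(X_i)_{i\le j}$. Hence $\alpha(l)=O(l^{-\delta})$.

The characteristic function of $\sqrt n\bar X_n$ is a product of factors in $(0,1]$. Keeping only those of the $N_{s,k}$ with $k\le n/2$ and $1\le s\le n-k+1$, we get
\[
0\le\E e^{\mathrm{i}u\sqrt n\bar X_n}\le\exp\Bigl(-n\sum_{2\le k\le n/2}k^{-\delta-2}\bigl(1-\cos(ukc_k/\sqrt n)\bigr)\Bigr).
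\]
For $u\ne0$ this tends to zero by Fatou's lemma, because $\sum_kk^{-\delta}c_k^2=\sum_k1/(k\log k)=\infty$. Integrating against the standard normal density gives $\E\exp(-n\bar X_n^2/2)\to0$. So there are numbers $B_n\to\infty$ with $1\le B_n\le\sqrt n$ and $\PP(\sqrt n|\bar X_n|\ge B_n)\to1$.

Take $m=\lceil n/B_n\rceil$. Then $m\to\infty$ and $m=o(n)$. The distribution $H_n$ has mean $\bar X_n$ and variance at most $(mn)^{-1}\sum_iX_i^2$. A median is within one standard deviation of the mean, so $\sqrt n\,|T(H_n)-\bar X_n|=O_p(\sqrt{B_n})$. Therefore $\sqrt n\,|T(H_n)|\to\infty$ in probability.
\end{proof}

\end{document}
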